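\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ol}{\overline}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Can We Bound the Price of Anarchy in Mobile Crowd-Learning without Steady-State Analysis?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A mobile crowd-learning platform keeps its records fresh by rewarding the users who visit outdated points of interest (PoIs).
For a reward that is linear in the age-of-information (AoI), Li and Liu bounded the price of anarchy (PoA) with respect to a joint cost of age and congestion.
In their model, arrivals are i.i.d.\ with finite variance, services are i.i.d.\ and bounded, the arrival rate is below the total service rate, and all users of a time slot go to one PoI.
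We give a short, self-contained proof of their theorem with the same constants.
We keep their drift estimate for selfish users and replace the harder half of their proof, which is the steady-state analysis of an optimal policy.
The age lower bound now follows from counting recent visits, and the congestion lower bound follows from one convex test function.
No stationary distribution, auxiliary queue, or result from queueing theory is needed.
In the deterministic case, with one arrival per slot and unit services, the pigeonhole principle suffices, and it shows that the PoA is exactly zero once the reward rate exceeds the range of the prices.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many mobile services learn about traffic, fuel prices, or parking from the reports of their own users.
In such {\em crowd-learning} systems, the record of a point of interest (PoI) is refreshed only when somebody decides to go there.
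A PoI that looks unattractive may therefore be ignored for a long time, and its age-of-information (AoI) keeps growing.

Li and Liu~\cite{LL19} proposed to pay each user in proportion to the age of the record that the user refreshes.
They measured the remaining inefficiency by the {\em price of anarchy} (PoA).
Their main theorem bounds the PoA for a joint AoI-congestion cost under stochastic arrivals and services.
For equal service rates, their bound tends to $1/2$ as the reward rate grows.

Most of the machinery in their proof is spent on the optimal policy.
First, that policy is taken to be in steady state.
Second, the drifts of a linear and a quadratic function of the ages are set to zero, and the two identities are combined through the Cauchy--Schwarz and Jensen inequalities.
Third, the queues are compared with a pooled single-server queue, whose mean is bounded by a lemma of Eryilmaz and Srikant~\cite{ES12}.
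That lemma rests in turn on positive recurrence and on the moment bounds of Hajek~\cite{Hajek82}.
This raises two questions:
\begin{enumerate}
\item[1)] Is there a direct reason why no policy can keep all the ages small?
\item[2)] Can congestion be bounded from below without first constructing a steady state?
\end{enumerate}

We answer both questions in the model of~\cite{LL19}, where each slot's users go to a single PoI.
Our contributions are the following:
\begin{itemize}
\item First, we reduce the age lower bounds to one observation: $k$ slots can refresh at most $k$ PoIs.
In the deterministic case (one arrival per slot and unit services), counting also gives the upper bound, and the result is slightly sharper than \cite[Theorem~1]{LL19}.

\item Next, we prove the main theorem \cite[Theorem~2]{LL19} with its original constants, for i.i.d.\ arrivals of finite variance, bounded i.i.d.\ services, and any arrival rate below capacity.
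A tail sum replaces the two steady-state age identities, and one telescoping inequality replaces the pooled queue and the lemma of~\cite{ES12}.
The estimate for selfish users is that of Li and Liu, in a shorter form.

\item Finally, the shorter proof covers two situations that the model allows but the original argument does not treat directly: policies that have no steady state, and unbounded arrivals, which are excluded in~\cite{ES12}.
\end{itemize}

Section~\ref{sec:related} discusses earlier work.
Sections~\ref{sec:model} and~\ref{sec:mechanism} recall the model and the mechanism.
Sections~\ref{sec:det} and~\ref{sec:stoch} treat the deterministic and stochastic cases, and can be read independently.
Section~\ref{sec:conclusion} concludes.

\section{Related Work} \label{sec:related}

We group the sources of our statements and tools under three headings.

\smallskip
{\bf a) Mobile Crowd-Learning:}
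The model, the mechanism, the statement of Theorem~\ref{thm:stoch}, and the plan of bounding the optimal age and congestion separately are all due to Li and Liu~\cite{LL19}.
A journal version of their work appeared as~\cite{LL21}.
We have not examined the proofs in that version, and our comparisons refer to~\cite{LL19}.
We know of no other proof of the theorem.

\smallskip
{\bf b) Lower Bounds on AoI:}
Policy-independent age bounds are commonly derived from steady-state identities, as in~\cite{LL19} and in earlier work on service regularity~\cite{LLE15}, or from the sample moments of the inter-update times~\cite{Kadota18}.
Closer in spirit to our argument is the fact that each update lets the age spend only a limited time in a given window, which is used in time-averaged form in~\cite{LIU26}, for example.
We count across the PoIs at one fixed time, so no long-run limit has to exist.

\smallskip
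{\bf c) Lower Bounds on Congestion:}
The queue-length inequality that we need is, for bounded arrivals and in steady state, \cite[Lemmas~4 and~5]{ES12}.
It is proved there by the quadratic drift argument of Kingman~\cite{Kingman62}.
Taking the drift of an exponential function and expanding it to second order is the idea of the transform method; see Hurtado-Lange and Maguluri~\cite{HM20}, who work in steady state.
We borrow this idea and add a linear term to the test function.
That term absorbs the unused service, so the argument applies directly to the total queue-length under any policy.

\section{Network Model and Problem Statement} \label{sec:model}

There are $N$ PoIs, and time is divided into slots $t=0,1,\ldots$
At the start of slot $t$, PoI $n$ has a queue-length $Q_n[t]$, an age $\Delta_n[t]$, and a recorded price $r_n[t]\in[p_{\min},p_{\max}]$, where $p_{\min}\geq0$.
We use nothing about the values of the prices beyond this range.
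The initial queue-lengths and ages are fixed nonnegative integers.

In slot $t$, $A[t]$ users arrive, and PoI $n$ can serve $R_n[t]\leq R_{\max}<\infty$ users.
These $N+1$ sequences are mutually independent, each is i.i.d., and their values in slot $t$ are independent of the history up to the start of that slot.
We assume $\bE[A^2[t]]<\infty$ and write
\begin{gather*}
\lambda\triangleq\bE[A[t]]>0,\qquad q\triangleq\Pr\{A[t]>0\}>0,\\
\mu_n\triangleq\bE[R_n[t]]>0,\quad
\mu_{\Sigma}\triangleq\sum_n\mu_n,\quad
\mu_{\max}\triangleq\max_n\mu_n.
\end{gather*}

As in~\cite{LL19}, a {\em policy} selects one PoI in each slot, and all users of that slot go there.
The selection may be randomized and may depend on the whole history.
Let $S_n[t]=1$ if PoI $n$ is selected and $S_n[t]=0$ otherwise.
The state evolves as
\begin{align}
Q_n[t+1]&=\max\{Q_n[t]+A[t]S_n[t]-R_n[t],0\},\label{eqn:queue}\\
\Delta_n[t+1]&=(\Delta_n[t]+1)\big(1-S_n[t]\ind_{\{A[t]>0\}}\big).\label{eqn:age}
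\end{align}
We say that the selected PoI is {\em visited} if $A[t]>0$.
By \eqref{eqn:age}, for integers $1\leq k\leq t$,
\begin{equation}\label{eqn:window}
\Delta_n[t]<k\iff
\begin{array}{l}
\text{PoI $n$ is visited in at least one}\\
\text{of the slots } t-k,\ldots,t-1.
\end{array}
\end{equation}
The provider wants small ages and short queues.
The problem is to compare what selfish users achieve with what the best policy achieves.

\section{The Linear AoI-Based Reward Mechanism} \label{sec:mechanism}

The provider pays $\beta>0$ per unit of age, and the users weigh congestion by a factor $\gamma>0$.
Selfish users therefore select
\begin{equation}\label{eqn:selfish}
n^*[t]\in\argmax_{n}\big(\beta\Delta_n[t]-\gamma Q_n[t]-r_n[t]\big).
\end{equation}
Ties are broken in any way at the start of the slot, so $n^*[t]$ is part of the history on which we condition.
For a given cost, the PoA is
\begin{equation}\label{eqn:poa}
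\rho\triangleq1-\frac{\text{Infimum of the cost over all policies}}{\text{Cost under \eqref{eqn:selfish}}},
\end{equation}
with $\rho\triangleq0$ if the denominator vanishes.

\section{Price of Anarchy: A Deterministic Case} \label{sec:det}

We begin with the setting in which counting is the whole proof.
Let $A[t]=R_n[t]=1$ for all $n$ and $t$, and let the queues start empty, so that they stay empty.
The cost is the average maximum age
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\bE\big[\max_n\Delta_n[t]\big],
\]
and we denote the corresponding PoA by $\rho(\beta)$.

\begin{thm}[AoI-Based PoA in the Deterministic Case]\label{thm:det}
Let $N\geq2$ and $d\triangleq\lfloor(p_{\max}-p_{\min})/\beta\rfloor$.
With one arrival per slot, unit services, and initially empty queues,
\begin{equation}\label{eqn:det}
\rho(\beta)\leq\frac{d}{N-1+d}\leq\frac{p_{\max}}{(N-1)\beta+p_{\max}}.
\end{equation}
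\end{thm}

\begin{proof}
Fix $t\geq N+d$.
We show that the maximum age in slot $t$ is (i) at most $N-1+d$ for selfish users, and (ii) at least $N-1$ under every policy.

\textbf{Step 1)}:
Suppose that selfish users do not visit PoI $n$ in the $N+d$ slots before $t$.
In the last $N$ of these slots, some other PoI $n'$ is then visited twice, say in slots $s<s'$.
We have $\Delta_{n'}[s']\leq s'-s-1$ and $\Delta_n[s']\geq s'-s+d$.
Hence, in slot $s'$, the reward at $n$ exceeds the reward at $n'$ by at least $\beta(d+1)>p_{\max}-p_{\min}$, which contradicts \eqref{eqn:selfish}.
By \eqref{eqn:window}, all ages in slot $t$ are less than $N+d$.

\textbf{Step 2)}:
Under any policy, some PoI is not visited in the $N-1$ slots before $t$.
By \eqref{eqn:window}, its age is at least $N-1$.

The two steps give the first inequality in \eqref{eqn:det}, and $d\leq p_{\max}/\beta$ gives the second.
\end{proof}

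\begin{rem}{\em
The right-hand bound in \eqref{eqn:det} is \cite[Theorem~1]{LL19}.
The middle bound shows in addition that $\rho(\beta)=0$ whenever $\beta>p_{\max}-p_{\min}$.
Li and Liu observed numerically that the PoA vanishes at a finite reward rate.
For their prices, which lie in $[0.25,1]$, Theorem~\ref{thm:det} guarantees this for $\beta>0.75$, while their simulation shows it from $\beta=0.5$ on.
}\end{rem}

\section{Price of Anarchy: Stochastic Cases} \label{sec:stoch}

We now return to the general model of Section~\ref{sec:model}.
Let $w_n\triangleq\mu_n/\mu_{\Sigma}$.
If $\lambda<\mu_{\Sigma}$, then there is an $\epsilon>0$ such that
\begin{equation}\label{eqn:eps}
\mu_n/\lambda\geq w_n+\epsilon/N\quad\text{for all } n,
\end{equation}
for instance $\epsilon=N(1/\lambda-1/\mu_{\Sigma})\min_n\mu_n$.
Following~\cite{LL19}, the cost of a policy is $\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\bE[C[t]]$, where
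\[
C[t]\triangleq\frac{\gamma\epsilon}{N}\sum_nQ_n[t]+\beta\sum_nw_n\Delta_n[t].
\]
Let $J$ be the cost under \eqref{eqn:selfish}, let $J^{(\mathrm{OPT})}$ be the infimum over all policies, and let $\rho(\beta,\gamma)$ be the resulting PoA.

\begin{thm}[Joint AoI-Congestion PoA; Li and Liu]\label{thm:stoch}
In the model of Section~\ref{sec:model}, let $\lambda<\mu_{\Sigma}$ and let $\epsilon>0$ satisfy \eqref{eqn:eps}.
Then, for all $\beta,\gamma>0$,
\begin{equation}\label{eqn:main}
\rho(\beta,\gamma)\leq
\frac{B(\gamma)-\gamma M+p_{\max}+\beta\big(\frac Nq-\frac{\mu_{\Sigma}}{2q\mu_{\max}}-\frac12\big)}
{B(\gamma)+\beta\big(\frac Nq-1\big)+p_{\max}},
\end{equation}
where $B(\gamma)\triangleq\frac{\gamma}{2\lambda}\big(\bE[A^2[t]]+\sum_n\bE[R_n^2[t]]\big)$ and
\begin{multline*}
M\triangleq\frac{\epsilon}{2N(\mu_{\Sigma}-\lambda)}\Big(\Var(A[t])+\sum_n\Var(R_n[t])\\
+(\mu_{\Sigma}-\lambda)^2\Big)-\frac{\epsilon R_{\max}}2.
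\end{multline*}
\end{thm}

\begin{proof}
Let $U$ be the denominator in \eqref{eqn:main}, and let $a\triangleq\mu_{\Sigma}/(q\mu_{\max})\geq1$.
The right-hand side of \eqref{eqn:main} equals $1-\big(\gamma M+\beta(a-1)/2\big)/U$.
Since costs are nonnegative, it suffices to prove
\begin{equation}\label{eqn:goal}
J\leq U\qquad\text{and}\qquad J^{(\mathrm{OPT})}\geq\gamma M+\beta\,\frac{a-1}2.
\end{equation}
Step~1 proves the first inequality.
Steps~2 and~3 bound the age and the congestion of an arbitrary policy.
We omit the index $[t]$ where it is clear.

\smallskip
\textbf{Step 1)} {\em Selfish users}:
As in~\cite{LL19}, up to scaling, let
$L\triangleq\frac{\gamma}{2\lambda}\sum_nQ_n^2+\frac{\beta}{q}\sum_n\Delta_n$.
By \eqref{eqn:queue}, the change in $\sum_nQ_n^2$ over one slot is at most
\[
2AQ_{n^*}-2\sum_nR_nQ_n+A^2+\sum_nR_n^2.
\]
By \eqref{eqn:age}, the change in $\sum_n\Delta_n$ is $N-(\Delta_{n^*}+1)\ind_{\{A>0\}}$.
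Given the history, the expected change in $L$ is thus at most
\[
B(\gamma)+\beta\Big(\frac Nq-1\Big)-\gamma\sum_n\frac{\mu_n}{\lambda}Q_n-(\beta\Delta_{n^*}-\gamma Q_{n^*}).
\]
A maximum is at least a weighted average, so \eqref{eqn:selfish} gives
\[
\beta\Delta_{n^*}-\gamma Q_{n^*}\geq\sum_nw_n(\beta\Delta_n-\gamma Q_n)-p_{\max}.
\]
With \eqref{eqn:eps}, we obtain $\bE[L[t+1]-L[t]]\leq U-\bE[C[t]]$.
Averaging over $t<T$ and using $L[T]\geq0$ yields $J\leq U$.

\smallskip
\textbf{Step 2)} {\em Age under any policy}:
Let $m\triangleq\lfloor a\rfloor$ and $t\geq m$.
A slot has a visit with probability $q$, and the visited PoI has weight $w_n\leq\mu_{\max}/\mu_{\Sigma}$.
The PoIs visited during $k$ given slots therefore have expected total weight at most $k/a$.
By \eqref{eqn:window}, $\sum_nw_n\Pr\{\Delta_n[t]\geq k\}\geq1-k/a$ for $1\leq k\leq m$.
Summing these tails,
\begin{align}
\sum_nw_n\bE[\Delta_n[t]]&\geq m-\frac{m(m+1)}{2a}\nonumber\\
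&=\frac{a-1}2+\frac{(a-m)(m+1-a)}{2a}\nonumber\\
&\geq\frac{a-1}2.\label{eqn:agelb}
\end{align}

\smallskip
\textbf{Step 3)} {\em Congestion under any policy}:
Let $X\triangleq\sum_nQ_n$ and $D\triangleq\sum_nR_n-A$.
Then $D$ is independent of $X$, has mean $\delta\triangleq\mu_{\Sigma}-\lambda>0$, and is at most $K\triangleq NR_{\max}$.
We claim that
\begin{equation}\label{eqn:queuelb}
\ol X\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\bE[X[t]]
\geq\frac{\bE[D^2]}{2\delta}-\frac K2=\frac{NM}{\epsilon}.
\end{equation}
The equality is the definition of $M$.
For the inequality, we may assume $\ol X<\infty$.
For $0<\theta\leq1$, put
\[
g(x)\triangleq e^{-\theta x}+cx,\qquad c\triangleq(e^{\theta K}-1)/K.
\]
The function $g$ is convex and $g(-K)=g(0)$.
Hence $g\leq g(0)$ on $[-K,0]$, and $g$ is nondecreasing on $[0,\infty)$.
Now $X[t+1]\geq\max\{X-D,0\}$ by \eqref{eqn:queue}, and $X-D\geq-K$, so $g(X[t+1])\geq g(X-D)$.
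With $\psi\triangleq\bE[e^{\theta D}]-1\geq\theta\delta>0$, this gives
\begin{align*}
\bE[g(X[t+1])-g(X[t])]&\geq\psi\,\bE[e^{-\theta X[t]}]-c\delta\\
&\geq\psi-c\delta-\theta\psi\,\bE[X[t]].
\end{align*}
If $\psi-c\delta>\theta\psi\ol X$, then summing over $t<T$ shows that $\bE[g(X[T])]\to\infty$.
Since $g(x)\leq1+cx$ for $x\geq0$, we would have $\bE[X[T]]\to\infty$, contrary to $\ol X<\infty$.
Therefore
\begin{equation}\label{eqn:theta}
\ol X\geq\frac{\psi-c\delta}{\theta\psi}.
\end{equation}
As $\theta\downarrow0$,
\[
c=\theta+\tfrac12K\theta^2+o(\theta^2),\quad
\psi=\delta\theta+\tfrac12\bE[D^2]\theta^2+o(\theta^2).
\]
The second expansion holds by dominated convergence, because $|e^{\theta D}-1-\theta D|\leq\frac12e^K\theta^2D^2$.
Letting $\theta\downarrow0$ in \eqref{eqn:theta} proves \eqref{eqn:queuelb}.

\smallskip
Since \eqref{eqn:agelb} holds in every slot $t\geq m$, the cost of any policy is at least $\frac{\gamma\epsilon}{N}\ol X+\beta(a-1)/2$.
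By \eqref{eqn:queuelb}, this is the second inequality in \eqref{eqn:goal}.
\end{proof}

\begin{rem}{\em
Two comments on the proof may be useful.
i) The function $g$ plays the role of the quadratic $x(x+K)$, which is the limit of $2(g(x)-1)/\theta^2$ as $\theta\downarrow0$.
Telescoping the quadratic itself would leave the term $\bE[X^2[T]]/T$, which calls for control of second moments.
Because $g$ grows only linearly on $[0,\infty)$, a finite cost is all that we need.
ii) The constant $B(\gamma)$ above is the one in the statement of \cite[Theorem~2]{LL19}.
The proof given there uses $NR_{\max}^2$ in place of $\sum_n\bE[R_n^2[t]]$, and Step~1 confirms that the stated constant is valid.
}\end{rem}

\begin{rem}{\em
For fixed $\gamma$ and $N/q>1$, Theorem~\ref{thm:stoch} gives
\[
\limsup_{\beta\to\infty}\rho(\beta,\gamma)\leq1-\frac{a-1}{2(N/q-1)}.
\]
Equal service rates give $a=N/q$, and we recover the asymptotic bound $1/2$ of~\cite{LL19}.
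}\end{rem}

\section{Conclusion} \label{sec:conclusion}

We have reproved both PoA theorems of Li and Liu, in their model, without steady-state analysis.
Ages cannot all be small because each slot refreshes at most one PoI, and the congestion bound follows from the drift of a single convex function of the total queue-length.
Together with their drift estimate for selfish users, these two facts give the stochastic theorem with its original constants.
In the deterministic case, counting alone shows that a finite reward rate makes selfish behavior optimal for the average maximum age.

\begin{thebibliography}{9}

\bibitem{LL19}
B.~Li and J.~Liu, ``Can we achieve fresh information with selfish users in mobile crowd-learning?'' in \emph{Proc. WiOpt}, June 2019, arXiv:1902.06149.

\bibitem{ES12}
A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, no.~3--4, pp.~311--359, 2012, arXiv:1104.0327.

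\bibitem{Hajek82}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, no.~3, pp.~502--525, 1982.

\bibitem{LL21}
B.~Li and J.~Liu, ``Achieving information freshness with selfish and rational users in mobile crowd-learning,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~39, no.~5, 2021.

\bibitem{LLE15}
B.~Li, R.~Li, and A.~Eryilmaz, ``Throughput-optimal scheduling design with regular service guarantees in wireless networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~23, no.~5, 2015, arXiv:1405.0625.

\bibitem{Kadota18}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~26, no.~6, 2018, arXiv:1801.01803.

\bibitem{LIU26}
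A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.

\bibitem{Kingman62}
J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, no.~3--4, pp.~315--324, 1962.

\bibitem{HM20}
D.~Hurtado-Lange and S.~T. Maguluri, ``Transform methods for heavy-traffic analysis,'' \emph{Stochastic Systems}, vol.~10, no.~4, 2020, arXiv:1811.05595.

\end{thebibliography}

\end{document}
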